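\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{MPC based CAV Platooning Control with an Arbitrary Horizon:\\ An Exact Linear Stability Criterion and\\ Global Stability under Vehicle Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the platoon centered model predictive control (MPC) of Shen, Kammara and Du for connected and autonomous vehicles (CAVs) with double integrator dynamics and diagonal, stage dependent weights. Its constraint free closed loop is known to be Schur stable for horizons up to three, and for longer horizons when the later state weights are small. We give a necessary and sufficient condition for Schur stability at every horizon, which confirms the conjecture of those authors. We then keep all acceleration, speed and safety distance constraints. Under the same condition, the closed loop is input-to-state stable on the whole feasible set, provided that the vehicles' costs are multiplied by priorities that decrease fast enough along the platoon. The leader must stay in a compact set of strictly feasible cruising speeds, and its forecast must respect the lower speed limit. The priorities leave the constraint free controller unchanged, and they are not needed for one follower or for a sequential version of the scheme. No terminal condition, long horizon, or relation between the weights of different stages is assumed. An example with two followers shows that the result fails for equal priorities.
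\end{abstract}

\noindent\textit{Keywords}: Connected and autonomous vehicle, model predictive control, Schur stability, input-to-state stability, state and control constraints

\section{Introduction}

A platoon of connected and autonomous vehicles (CAVs) must hold a prescribed spacing while each vehicle obeys limits on its acceleration, speed and distance to its predecessor. Platoon centered model predictive control (MPC) treats these requirements in one convex program, which can be solved by distributed algorithms \cite{GSD,SKD}. The program has a short horizon and no terminal constraint, and its weights may vary from stage to stage. Consequently, its optimal value need not be a Lyapunov function, and stability requires a separate analysis.

The closest work is that of Shen, Kammara and Du \cite[Section 5]{SKD}, which builds on the one-step analysis of Gong, Shen and Du \cite{GSD} and treats the constraint free closed loop. For positive first-stage weights, it obtains Schur stability for horizons $p\le 3$, the calculation for $p=3$ being omitted. For a general $p$, it proves Schur stability when the state weights of the stages $s\ge3$ are sufficiently small, and it conjectures that this restriction is unnecessary. The sequel \cite{SKD2} proves local input-to-state stability under weakly nonlinear dynamics, taking Schur stability as a hypothesis.

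Stability under active constraints is usually obtained from additional design requirements. The platoon controllers in \cite{Zheng,Shaham} use terminal equality constraints together with inequalities between the weights of neighboring vehicles. General results without terminal constraints use a sufficiently long horizon \cite{BGW}, rapidly increasing stage weights \cite{Alamir}, or a weighted tail satisfying a descent condition \cite{Perez}. They do not cover a given horizon with given stage weights. Nor does global stability follow from the linear analysis: a stabilizing linear feedback for the discrete-time double integrator can have periodic orbits once it is saturated \cite{YSS}, and global stability of general constrained linear MPC is undecidable \cite{Lofberg}.

The contributions of this paper are the following. The weights are diagonal throughout and satisfy the nondegeneracy assumption {\bf A.1} below.
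\begin{itemize}
\item[(1)] For every horizon, the constraint free closed loop is Schur stable if and only if a pure spacing error has positive optimal cost for each vehicle (Theorem~\ref{thm:linear}). Positive first-stage weights imply this condition, so the conjecture of \cite{SKD} holds.

\item[(2)] Under the same condition, the fully constrained closed loop is input-to-state stable with respect to the leader's acceleration, from every feasible initial state, once the vehicles' costs are multiplied by priorities that decrease fast enough (Theorem~\ref{thm:global}). The leader is subject to assumption {\bf A.3}. The priorities do not alter the constraint free closed loop. Their admissible ratio is shown to exist but is not computed. No such ratio is involved for one follower, or for a sequential scheme with any number of followers.

\item[(3)] The condition on the priorities cannot be dropped. For two followers, $p=4$, equal priorities and the physical parameters of \cite{SKD}, we construct positive weights for which a spacing error of $100\,m$ persists forever (Proposition~\ref{prop:example}).
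\end{itemize}
The main step is an order property of the constrained feedback of one follower, derived from an invariant cone of the Riccati recursion. This property excludes nonzero bounded trajectories that are defined for all positive and negative times, and it takes the place of a Lyapunov function.

Sections~\ref{sect:dyn} and \ref{sect:mpc} describe the vehicles and the MPC model. Section~\ref{sect:linear} treats the constraint free closed loop, and Section~\ref{sect:global} the constrained one. The example is given in Section~\ref{sect:example}, and Section~\ref{sect:concl} concludes.

\section{Vehicle Dynamics and Constraints}\label{sect:dyn}

We use the model of \cite{SKD}. Vehicle $0$ is an uncontrolled leader, followed by CAVs $1,\dots,n$. With sampling time $\tau>0$, their positions, speeds and accelerations satisfy
\begin{equation}\label{eq:dyn}
x_i(k+1)=x_i(k)+\tau v_i(k)+\frac{\tau^2}{2}u_i(k),\qquad v_i(k+1)=v_i(k)+\tau u_i(k).
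\end{equation}

\noindent{\bf State and control constraints.} For $i=1,\dots,n$ we require
\begin{equation}\label{eq:con}
a_{\min}\le u_i\le a_{\max},\qquad v_{\min}\le v_i\le v_{\max},\qquad x_{i-1}-x_i\ge h(v_i),
\end{equation}
where $a_{\min}<0<a_{\max}$, $0\le v_{\min}<v_{\max}$, and the safety distance is
\[
h(v):=L+rv+\frac{(v-v_{\min})^2}{2|a_{\min}|},\qquad L>0,\quad r\ge\tau .
\]
A state is \emph{feasible} if it satisfies the speed and safety distance constraints. Let $\Delta$ be the desired spacing. We call $v$ a \emph{cruising speed} if $v_{\min}<v<v_{\max}$ and $h(v)<\Delta$, that is, if the desired formation at speed $v$ satisfies (\ref{eq:con}) strictly.

\medskip
\noindent{\bf Error variables.} Let $z_i:=x_{i-1}-x_i-\Delta$, $z_i':=v_{i-1}-v_i$ and $w_i:=u_{i-1}-u_i$. We write $z:=(z_1,\dots,z_n)$, $\xi_i:=(z_i,z_i')^T$ and $\xi:=(\xi_1,\dots,\xi_n)$. The symbol $\|\cdot\|$ denotes the $1$-norm, $t_+:=\max(t,0)$, and vector inequalities are componentwise.

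\section{Model Predictive Control with Vehicle Priorities}\label{sect:mpc}

Fix a horizon $p\ge1$. At time $k$, the leader is forecast to keep its current acceleration $u_0(k)$. Let $\wt w_1:=-u_1$ and $\wt w_i:=w_i$ for $i\ge2$. The predicted cost of vehicle $i$ is
\[
J_i:=\frac12\sum_{s=1}^p\Big(\alpha_i^s\,z_i(k+s)^2+\beta_i^s\,z_i'(k+s)^2+\tau^2\zeta_i^s\,\wt w_i(k+s-1)^2\Big).
\]
Given \emph{priorities} $\theta_1,\dots,\theta_n>0$, the controller solves
\begin{equation}\label{eq:mpc}
\text{minimize }\ \sum_{i=1}^n\theta_iJ_i\quad\text{subject to (\ref{eq:dyn}) and (\ref{eq:con}) at all $p$ stages}
\end{equation}
and applies the first input. This is the MPC model of \cite{SKD} with the weight matrices $Q_{z,s}=\diag(\theta_i\alpha_i^s)$, $Q_{z',s}=\diag(\theta_i\beta_i^s)$ and $Q_{w,s}=\diag(\theta_i\zeta_i^s)$.

We also consider the \emph{sequential scheme}. Here, for $i=1,\dots,n$ in turn, vehicle $i$ receives the plan of vehicle $i-1$ and minimizes $J_i$ subject to its own constraints. The leader's plan is its forecast. Sequential optimization is a known device in distributed MPC; see \cite{RH,GW}.

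The following assumptions will be used.
\begin{itemize}
\item[\bf A.1] All weights are nonnegative, $\zeta_i^1>0$, and $\alpha_i^s+\beta_i^s+\zeta_i^s>0$ for all $i$ and $s$.
\item[\bf A.2] For each $i$, the unconstrained minimum of $J_i$ is positive when $\xi_i(k)=(1,0)^T$ and $u_0(k)=0$.
\item[\bf A.3] For all $k$, the speed $v_0(k)$ lies in a fixed compact set $I$ of cruising speeds, and $v_0(k)+p\tau u_0(k)\ge v_{\min}$.
\end{itemize}
Under {\bf A.1}, $J_i$ is strongly convex in $(w_i(k),\dots,w_i(k+p-1))$. Indeed, if $\xi_i(k)=0$, $u_0(k)=0$, and $w_i(k+s-1)$ is the first nonzero entry, then the $s$th term of $J_i$ is positive. Hence all the above problems have unique solutions whenever they are feasible.

\begin{remark}\label{rem:A2}
In the situation of {\bf A.2}, the choice $w_i\equiv0$ costs $\frac12\sum_s\alpha_i^s$, and a plan of zero cost has $w_i(k+s-1)=0$ whenever $\zeta_i^s>0$. Thus {\bf A.2} implies $\sum_s\alpha_i^s>0$ for each $i$, and it is equivalent to this condition when all $\zeta_i^s$ are positive. Under {\bf A.1}, it also holds whenever all $\alpha_i^1$ are positive.
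\end{remark}

Measuring time in units of $\tau$ preserves the form of the model and the assumptions; the weights become $(\alpha_i^s,\beta_i^s/\tau^2,\zeta_i^s/\tau^2)$. We therefore take $\tau=1$ from now on, except in the statements of the two theorems. Then
\[
\xi_i(k+1)=A\xi_i(k)+Bw_i(k),\qquad A:=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B:=\begin{bmatrix}1/2\\1\end{bmatrix}.
\]

\subsection{Properties of the Constraint Sets}

We identify a vehicle's plan with its speed profile $y=(y_0,\dots,y_p)$. The distance covered in $s$ steps is $X_s(y):=\frac12\sum_{j=1}^s(y_{j-1}+y_j)$. The \emph{data} of a follower are $\pi=(g,v,b)$, where $v\in[v_{\min},v_{\max}]$ is its speed, $g\ge h(v)$ is its spacing, and $b$ is the predecessor's profile, with all $b_s\ge v_{\min}$. Let $\Fcal(\pi)$ be the set of profiles with $y_0=v$ such that, for $s=1,\dots,p$,
\begin{gather*}
a_{\min}\le y_s-y_{s-1}\le a_{\max},\qquad v_{\min}\le y_s\le v_{\max},\\
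H_s(\pi,y):=h(y_s)+X_s(y)-X_s(b)-g\le0 .
\end{gather*}
Note that the pointwise maximum or minimum of two sequences with increments in $[a_{\min},a_{\max}]$ again has increments in this interval. Part (i) of the next lemma is the sequential feasibility argument of \cite{GSD,SKD2}, included for completeness.

\begin{lemma}\label{lem:feas}
\begin{itemize}
\item[(i)] The braking profile $y^-_s:=\max(v+sa_{\min},v_{\min})$ belongs to $\Fcal(\pi)$.
\item[(ii)] If data $\pi^m$ converge to $\pi$ and $y\in\Fcal(\pi)$, then there are $y^m\in\Fcal(\pi^m)$ with $y^m\to y$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $a:=|a_{\min}|$, $q:=y^-_{s-1}-v_{\min}$ and $q':=y^-_s-v_{\min}=(q-a)_+$. Then
\[
h(y^-_{s-1})-h(y^-_s)=r(q-q')+\frac{q^2-q'^2}{2a}\ge\frac{q+q'}2 .
\]
The second term gives this bound if $q'=q-a$, and the first gives it if $q'=0$. Summation yields $h(y_s^-)+X_s(y^-)\le h(v)+sv_{\min}\le g+X_s(b)$. The other constraints are clear.

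(ii) Fix $\eta>0$, let $y^{-,m}$ be the braking profile of $\pi^m$, and put $y^m_s:=\max(y_s-\eta,y^{-,m}_s)$. For large $m$, this profile starts at the speed specified by $\pi^m$ and satisfies the acceleration and speed constraints. It converges to $\wh y:=\max(y-\eta,y^-)$, and $y-\eta\le\wh y\le y$ because $y\ge y^-$.

Fix $s$. If $y_j=y_j^-$ for all $j\le s$, then $y^m_j=y^{-,m}_j$ for these $j$ and large $m$, so $H_s(\pi^m,y^m)\le0$ by (i). Otherwise $\wh y_j<y_j$ for some $j\le s$. Since $h$ is increasing on $[v_{\min},v_{\max}]$, we get $H_s(\pi,\wh y)<H_s(\pi,y)\le0$, and so $H_s(\pi^m,y^m)<0$ for large $m$. Thus $y$ is eventually within $2\eta$ of $\Fcal(\pi^m)$ in the maximum norm. As $\eta$ is arbitrary, (ii) follows.
\end{proof}

By (i), under {\bf A.3} both (\ref{eq:mpc}) and the sequential scheme are feasible at every feasible state. The next state is again feasible, since the first step of the leader's forecast is exact.

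\section{Stability Analysis of the Constraint Free Closed Loop Dynamics}\label{sect:linear}

Without constraints, each $J_i$ is minimized separately in $w_i$. The solution does not depend on the priorities and coincides with that of the sequential scheme. The closed loop has the form
\begin{equation}\label{eq:lin}
\xi(k+1)=A_{\rm c}\,\xi(k)+b_{\rm c}\,u_0(k),\qquad A_{\rm c}=\diag(\wt A_1,\dots,\wt A_n),
\end{equation}
where $\wt A_i\in\R^{2\times2}$ and $u_0$ enters only the equation of $\xi_1$.

Let $\Kcal$ be the closed convex cone of symmetric positive semidefinite $2\times2$ matrices with nonnegative entries. We allow all weights in $\Kcal$ in the next lemma, because the safety distance constraint will produce nondiagonal ones.

\begin{lemma}\label{lem:cone}
Let $Q_s\in\Kcal$ and $\rho_s\ge0$ satisfy $\rho_s+B^TQ_sB>0$ for $s=1,\dots,p$, and let $\rho_1>0$. Consider
\begin{equation}\label{eq:LQ}
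\min_{w_0,\dots,w_{p-1}}\ \frac12\sum_{s=1}^p\big(\chi_s^TQ_s\chi_s+\rho_sw_{s-1}^2\big),\qquad \chi_{s+1}=A\chi_s+Bw_s .
\end{equation}
There is a vector $\kappa=(\kappa_1,\kappa_2)^T\ge0$ such that, for every $\chi_0$, the unique minimizer satisfies
\begin{equation}\label{eq:plane}
\rho_1w_0+\kappa^T\chi_1=0 .
\end{equation}
Moreover, $\kappa_1>0$ if and only if the optimal value for $\chi_0=\mathbf e_1:=(1,0)^T$ is positive.
\end{lemma}

\begin{proof}
The objective is strongly convex by the argument following {\bf A.3}. Let $\frac12\chi_s^TP_s\chi_s$ be the optimal cost from $\chi_s$ onward, including the cost of $\chi_s$. Then $P_p=Q_p$ and, with $P:=P_{s+1}$ and $d:=\rho_{s+1}+B^TPB>0$,
\[
P_s=Q_s+A^T\big(P-d^{-1}PBB^TP\big)A .
\]
For $x\in\R^2$, taking the determinant of $[x\ B]^TP\,[x\ B]$ gives
\[
(B^TPB)(x^TPx)-(B^TPx)^2=\det P\cdot(x_1-x_2/2)^2 .
\]
Therefore
\[
P_s=Q_s+\frac{\rho_{s+1}}{d}A^TPA+\frac{\det P}{d}\begin{bmatrix}1&1/2\\1/2&1/4\end{bmatrix}.
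\]
Since $A$ has nonnegative entries, all three terms lie in $\Kcal$ if $P$ does. Hence $P_1\in\Kcal$.

The input $w_0$ minimizes $\rho_1w_0^2+\chi_1^TP_1\chi_1$, which gives (\ref{eq:plane}) with $\kappa:=P_1B\ge0$. As $P_1\in\Kcal$, the number $\kappa_1=(P_1)_{11}/2+(P_1)_{12}$ vanishes if and only if $(P_1)_{11}=0$. Since $\rho_1>0$ and $A\mathbf e_1=\mathbf e_1$, this is also the condition for the optimal value at $\mathbf e_1$ to vanish.
\end{proof}

Equation (\ref{eq:plane}) is the optimality condition of a one-step MPC with weights $(2\kappa_1,\kappa_2,\rho_1)$. For $p=2$ and diagonal weights, this reduction was found by direct calculation in \cite[Lemma 5.1]{SKD}.

\begin{theorem}\label{thm:linear}
Let $n,p\ge1$ and $\tau>0$, and assume {\bf A.1}. Then $A_{\rm c}$ is Schur stable if and only if {\bf A.2} holds. In particular, it is Schur stable whenever $(\alpha_i^1,\beta_i^1,\zeta_i^1)>0$ and $0\ne(\alpha_i^s,\beta_i^s,\zeta_i^s)\ge0$ for all $i$ and all $s\ge2$.
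\end{theorem}

\begin{proof}
Fix $i$ and apply Lemma~\ref{lem:cone} with $Q_s=\diag(\alpha_i^s,\beta_i^s)$ and $\rho_s=\zeta_i^s$. With $d:=\rho_1+\kappa_1/2+\kappa_2$, equation (\ref{eq:plane}) gives $\wt A_i=A-d^{-1}B\kappa^TA$. Its characteristic polynomial $f$ satisfies
\[
f(0)=\frac{\rho_1}{d},\qquad f(1)=\frac{\kappa_1}{d},\qquad f(-1)=\frac{4\rho_1+2\kappa_2}{d}.
\]
A real monic quadratic has both roots in the open unit disk exactly when $|f(0)|<1$ and $f(\pm1)>0$. Here this means $\kappa_1>0$, which is {\bf A.2} for vehicle $i$. The last assertion follows from Remark~\ref{rem:A2}.
\end{proof}

\section{Control Design and Global Stability under Constraints}\label{sect:global}

We assume {\bf A.1} and {\bf A.2} throughout this section. We first study one follower, then bound the trajectories of the platoon, and finally combine the two results.

\subsection{One Follower behind a Cruising Vehicle}\label{subsect:one}

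Fix a vehicle, drop its index, and suppose that its predecessor has and plans to keep a cruising speed $\bar v$. The vehicle's problem is then (\ref{eq:LQ}) with $Q_s=\diag(\alpha^s,\beta^s)$ and $\rho_s=\zeta^s$, subject at each stage to
\begin{equation}\label{eq:single}
-a_{\max}\le w\le-a_{\min},\quad \bar v-v_{\max}\le z'\le\bar v-v_{\min},\quad q(\chi):=h(\bar v-z')-\Delta-z\le0,
\end{equation}
where $\chi=(z,z')^T$. We call this the \emph{single follower problem}. Its solution at a feasible $\chi_0$ determines a triple $(\chi_1,w_0)\in\R^3$, consisting of the next state and the input that leads to it. Let $\Tcal$ be the closure of the set of these triples.

The following order property is in the spirit of monotone comparative statics \cite{Topkis}, although we use no result of that theory.

\begin{lemma}\label{lem:order}
\begin{itemize}
\item[(i)] There are no $T,T'\in\Tcal$ such that all three components of $T-T'$ are positive.
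\item[(ii)] If $T=(z,z',w)\in\Tcal$ satisfies $T\ge0$ or $T\le0$, then $z=w=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $h'(v_{\min})=r>0$, we may redefine $h$ below $v_{\min}$ so that it is convex, nondecreasing and $C^2$ on $\R$. This does not change the set (\ref{eq:single}). Let $\varphi(t):=\omega t_+^3$ with $\omega>0$. Write each inequality in (\ref{eq:single}) as $c\le0$ and replace it by the penalty $\varphi(c)$. The resulting objective is $\sum_s\big(\ell_s(\chi_s)+\psi_s(w_{s-1})\big)$ with $C^2$ functions $\ell_s,\psi_s$ and $\psi_s''\ge\zeta^s$. The Hessian of the safety penalty is
\[
\varphi''(q)\begin{bmatrix}1&h'\\h'&(h')^2\end{bmatrix}+\varphi'(q)\begin{bmatrix}0&0\\0&h''\end{bmatrix}\in\Kcal ,
\]
so $\nabla^2\ell_s\in\diag(\alpha^s,\beta^s)+\Kcal$ everywhere. The penalized minimizer satisfies
\[
\psi_{j+1}'(w_j)+\sum_{s>j}(A^{s-j-1}B)^T\nabla\ell_s(\chi_s)=0,\qquad j=0,\dots,p-1 .
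\]
Let $(\chi,w)$ and $(\wh\chi,\wh w)$ be the penalized minimizers for two feasible initial states. Averaging second derivatives along the connecting segments gives
\[
\nabla\ell_s(\chi_s)-\nabla\ell_s(\wh\chi_s)=\bar Q_s(\chi_s-\wh\chi_s),\qquad \psi_s'(w_{s-1})-\psi_s'(\wh w_{s-1})=\bar\rho_s(w_{s-1}-\wh w_{s-1}),
\]
with $\bar Q_s\in\diag(\alpha^s,\beta^s)+\Kcal$ and $\bar\rho_s\ge\zeta^s$. The difference of the two minimizers therefore satisfies the optimality conditions of (\ref{eq:LQ}) with the weights $\bar Q_s,\bar\rho_s$. By Lemma~\ref{lem:cone},
\[
\bar\rho_1(w_0-\wh w_0)+\bar\kappa^T(\chi_1-\wh\chi_1)=0,\qquad \bar\rho_1>0,\quad\bar\kappa\ge0 .
\]
Hence the three differences are not all positive.

Now let $\omega\to\infty$. The penalized optimal value is at most the constrained one. Thus the penalized minimizers are bounded, and each cluster point is feasible and optimal for the single follower problem. By uniqueness, they converge to its solution. The complement of the open positive orthant is closed, so (i) follows.

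(ii) Let $\kappa$ be the vector of Lemma~\ref{lem:cone} for the original weights, and put $\nu:=(\kappa_1,\kappa_2,\zeta^1)^T$. Its first and third components are positive. For small $\chi_0$, the unconstrained minimizer satisfies (\ref{eq:single}), and its first input is the unique solution of (\ref{eq:plane}). Hence every sufficiently small $(\chi_1,w_0)$ orthogonal to $\nu$ belongs to $\Tcal$: it is the triple of $\chi_0=A^{-1}(\chi_1-Bw_0)$.

Suppose $T\ge0$ and $(z,w)\ne0$. With $\mathbf 1:=(1,1,1)^T$, we have $c:=\nu^TT/\nu^T\mathbf 1>0$. For small $t\in(0,1)$, the vector $T':=t(T-c\mathbf 1)$ lies in $\Tcal$, while $T-T'=(1-t)T+tc\mathbf 1>0$. This contradicts (i). If $T\le0$, the same construction gives $T'-T>0$.
\end{proof}

\begin{proposition}\label{prop:entire}
Every bounded closed loop trajectory of the single follower problem that is defined for all $k\in\mathbb Z$ is identically zero.
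\end{proposition}

\begin{proof}
Write the state at time $k$ as $(z_k,y_k)$ and put $a_k:=y_k-y_{k-1}$. Then
\[
z_k-z_{k-1}=\tfrac12(y_k+y_{k-1}),\qquad T_k:=(z_k,y_k,a_k)\in\Tcal .
\]
We use only these relations, the closedness of $\Tcal$, and Lemma~\ref{lem:order}. Let $Y:=\sup_k|y_k|$. If $Y=0$, then $T_k=(z_k,0,0)$, and $z_k=0$ by Lemma~\ref{lem:order}(ii). Suppose that $Y>0$.

\emph{Step 1: a peak of the relative speed.} After passing to a pointwise limit of time shifts, we may assume that the supremum is attained. Lemma~\ref{lem:order} also holds for $-\Tcal$, so we may assume $y_m=Y$ for some $m$. Since $(z_k)$ is bounded, $y_k$ cannot equal $Y$ for all $k\le m$. Decreasing $m$ if necessary, we have $y_m=Y$ and $a_m>0$. Lemma~\ref{lem:order}(ii) then gives $z_m<0$.

\emph{Step 2: the ascent to the peak.} If $y_{k-1}\ge0$ and $a_k>0$, then $z_k>z_{k-1}$ and $y_k>y_{k-1}$, so $a_{k-1}\ge a_k$ by Lemma~\ref{lem:order}(i). Apply this for $k=m,m-1,\dots$ as long as $y_{k-1}\ge0$. Each step lowers $y$ by at least $a_m$. Hence there is $j<m$ such that
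\begin{equation}\label{eq:chain}
y_j<0\le y_{j+1},\qquad a_{j+1}\ge a_{j+2}\ge\dots\ge a_m>0 .
\end{equation}
Let $z(t)$ be the $C^1$ function with $z(k)=z_k$, $\dot z(k)=y_k$ and $\ddot z=a_k$ on $(k-1,k)$. Then $|\dot z|\le Y$. There is $t_0\in(j,j+1]$, with $t_0<m$, such that $\dot z<0$ on $[j,t_0)$ and $\dot z>0$ on $(t_0,m]$.

\emph{Step 3: comparison with the preceding descent.} Let $(t_1,t_0)$, with $t_1\ge-\infty$, be the largest open interval ending at $t_0$ on which $\dot z<0$ and $z<z_m$. For $t$ in this interval, let $\sigma(t)$ be the unique point of $(t_0,m)$ with $z(\sigma(t))=z(t)$. For noninteger $t$, put $k:=\lceil t\rceil\le j+1$ and $l:=\lceil\sigma(t)\rceil\in[j+1,m]$. We claim that
\begin{equation}\label{eq:compare}
a_k\ge a_l\ge a_m>0 .
\end{equation}
In view of (\ref{eq:chain}), only $a_k\ge a_l$ for $k\le j$ needs proof. In that case $t<k<t_0$, so $z_k<z(t)=z(\sigma(t))\le z_l$ and $y_k<0<y_l$. Lemma~\ref{lem:order}(i) gives $a_k\ge a_l$.

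\emph{Step 4: the contradiction.} By (\ref{eq:compare}) and $|\dot z|\le Y$, the endpoint $t_1$ is finite and $\dot z(t_1)<0$. Maximality then gives $z(t_1)=z_m$. Let $E(t):=\dot z(t)^2-\dot z(\sigma(t))^2$. Since $\dot\sigma(t)=\dot z(t)/\dot z(\sigma(t))$, we have, apart from finitely many points,
\[
\dot E(t)=2\dot z(t)\big(\ddot z(t)-\ddot z(\sigma(t))\big)\le0 .
\]
As $E$ is continuous and tends to $0$ at $t_0$, it is nonnegative. Letting $t\downarrow t_1$ yields $\dot z(t_1)^2\ge Y^2$, so $\dot z(t_1)=-Y$. Thus the piecewise linear function $\dot z$ attains its minimum at $t_1$ and has a positive slope to the right of $t_1$. It follows that $t_1$ is an integer and $a_{t_1}\le0$. But then $T_{t_1}=(z_m,-Y,a_{t_1})\le0$ with $z_m\ne0$, contrary to Lemma~\ref{lem:order}(ii).
\end{proof}

\subsection{Uniform Bounds for the Platoon}

For $\varepsilon>0$, an \emph{$\varepsilon$-ordered controller} is either the MPC (\ref{eq:mpc}) with
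\[
\theta_{i+1}\le\varepsilon\,\theta_i,\qquad i=1,\dots,n-1,
\]
or the sequential scheme. In the rest of this section, initial states are feasible and the leader satisfies {\bf A.3}. Constants may depend on $n$, $p$, $I$, the physical parameters and the weights $\alpha_i^s,\beta_i^s,\zeta_i^s$, but not on the priorities or the trajectory. Put $V:=v_{\max}-v_{\min}$, $\gamma:=v_{\max}-\max I>0$ and $z_{n+1}:=0$.

\begin{lemma}\label{lem:throttle}
There is $C\ge1$ such that, for every $\varepsilon$-ordered controller with $\varepsilon\le1$ and every $i$ and $k$,
\[
z_i(k)\ge C\big(1+\varepsilon|z_{i+1}(k)|\big)\quad\Longrightarrow\quad v_i(k+1)=\min\big(v_i(k)+a_{\max},v_{\max}\big).
\]
\end{lemma}

\begin{proof}
By {\bf A.3}, $|u_0|\le V$, so all planned and forecast speeds lie in $[v_{\min},v_{\max}+pV]$. Hence every predicted spacing differs from the current one by at most $D:=p(p+1)V$. Take $C\ge D+h(v_{\max})$.

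Let $y$ be the optimal profile of vehicle $i$, and let $y_s^+:=\min(v_i(k)+sa_{\max},v_{\max})\ge y_s$. Suppose that $\eta:=y_1^+-y_1>0$. Replace $y$ by $\wh y:=\min(y+\eta,y^+)$ and keep all other profiles. The difference $e:=\wh y-y$ satisfies $e_0=0$, $e_1=\eta$ and $0\le e\le\eta$. Thus $\eta/2\le X_s(e)\le p\eta$ for $s\ge1$. The new profile satisfies the acceleration and speed constraints. It satisfies its own safety constraints by the choice of $C$, and it only enlarges the spacings of vehicle $i+1$.

The spacing terms of $J_i$ decrease by at least $\frac\eta2(z_i(k)-D)\sum_s\alpha_i^s$. Since speeds are bounded, there is a constant $C_1$ such that the other terms of $J_i$ change by at most $C_1\eta$, and $J_{i+1}$ changes by at most $C_1\eta(1+|z_{i+1}(k)|)$. No other cost changes. The change of the objective of (\ref{eq:mpc}), divided by $\theta_i\eta$, is therefore at most
\[
-\frac12\big(z_i(k)-D\big)\sum_s\alpha_i^s+2C_1+\varepsilon C_1|z_{i+1}(k)| .
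\]
For the sequential scheme, the same expression bounds the change of $J_i/\eta$. By Remark~\ref{rem:A2}, we can choose $C$ so that $(C-D)\sum_s\alpha_i^s>4C_1$ for all $i$. The expression is then negative, which contradicts optimality.
\end{proof}

\begin{proposition}\label{prop:bound}
Let $\varepsilon_1:=1/(2C)$. There is $M>0$ such that every trajectory of an $\varepsilon_1$-ordered controller satisfies
\[
\|\xi(k)\|\le M+\big(\|z(0)\|-\gamma k\big)_+,\qquad k\ge0 .
\]
\end{proposition}

\begin{proof}
Let $N:=\lceil V/a_{\max}\rceil$, $R:=(N+1)V$ and $K:=\max(\Delta,2C+3R)$. Define
\[
W_i:=\sum_{j=1}^i(z_j-K)=x_0-x_i-i(\Delta+K),\qquad W:=\max_{0\le i\le n}W_i ,
\]
where $W_0=0$. Each $z_i$ and each $W_i$ changes by at most $V$ in one step, and $z_i\ge-\Delta$ by feasibility.

Suppose that $k\ge N$ and $W(k+1)=W_i(k+1)>0$. By maximality, $z_i(k+1)\ge K$ and $z_{i+1}(k+1)\le K$. Hence, for $k-N\le j\le k$, we have $|z_{i+1}(j)|\le K+R$ and
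\[
z_i(j)\ge K-R\ge C+\tfrac12(K+R)\ge C\big(1+\varepsilon_1|z_{i+1}(j)|\big).
\]
Lemma~\ref{lem:throttle} applies at these $N+1$ times and gives $v_i(k)=v_i(k+1)=v_{\max}$. Consequently, $W_i(k+1)\le W_i(k)-\gamma$.

We have shown that $W(k+1)\le(W(k)-\gamma)_+$ for all $k\ge N$. Since $W(k)\le\|z(0)\|+NV$ for $k\le N$, it follows that
\[
W(k)\le N(V+\gamma)+\big(\|z(0)\|-\gamma k\big)_+,\qquad k\ge0 .
\]
Finally, $\|\xi\|\le\sum_iz_i+2n\Delta+nV\le W+n(K+2\Delta+V)$.
\end{proof}

\subsection{Global Stability}

We now pass from one follower to the platoon by a limiting trajectory argument, as in the invariance principle for cascade systems.

\begin{lemma}\label{lem:limit}
For every $\eta>0$ there is $m\in\mathbb N$ with the following property. If a trajectory of a $(1/m)$-ordered controller satisfies $\|\xi\|\le M$ and $|u_0|\le1/m$ at the times $k-m,\dots,k+m$, then $\|\xi(k)\|\le\eta$.
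\end{lemma}

\begin{proof}
Otherwise, for each $m$ there is such a trajectory, shifted so that $k=0$, with $\|\xi(0)\|>\eta$. Along a diagonal subsequence, the errors, the leader's speed and all optimal profiles converge at every $k\in\mathbb Z$. The limit is bounded, obeys the dynamics and the constraints, and has $\|\xi(0)\|\ge\eta$. Its leader has a constant speed $\bar v\in I$ and a constant forecast.

Fix a time and a vehicle $i$. Let $\pi^m\to\pi$ be its data and $\bar y^m\to\bar y$ its optimal profiles, and regard $J_i$ as a continuous function of the data and the profile. We claim that $\bar y$ minimizes $J_i(\pi,\cdot)$ over $\Fcal(\pi)$. Given $y\in\Fcal(\pi)$, choose $y^m\in\Fcal(\pi^m)$ with $y^m\to y$ by Lemma~\ref{lem:feas}(ii). Consider the plan in which vehicles $1,\dots,i-1$ keep their optimal profiles, vehicle $i$ uses $y^m$, and all later vehicles brake. It is feasible for (\ref{eq:mpc}) by Lemma~\ref{lem:feas}(i). Since $\|\xi\|\le M$, all costs $J_j$ of feasible plans lie in a fixed interval $[0,\bar J]$. Comparing this plan with the optimal one and dividing by $\theta_i$, we obtain
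\[
J_i(\pi^m,\bar y^m)\le J_i(\pi^m,y^m)+n\bar J/m .
\]
For the sequential scheme, this inequality holds by definition. Passing to the limit proves the claim.

In the limit, vehicle $1$ therefore follows a bounded trajectory of its single follower problem on $\mathbb Z$. Proposition~\ref{prop:entire} gives $\xi_1\equiv0$. At the zero state, the constant profile $\bar v$ is feasible and has zero cost, so it is the plan of vehicle $1$ at every time. Hence vehicle $2$ also follows a bounded trajectory of its single follower problem on $\mathbb Z$. By induction, $\xi\equiv0$, which contradicts $\|\xi(0)\|\ge\eta$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $n,p\ge1$ and $\tau>0$, let the weights satisfy {\bf A.1} and {\bf A.2}, and let $I$ be a nonempty compact set of cruising speeds. There are constants $\varepsilon,\delta,c,m>0$ and $\lambda\in(0,1)$ such that the following holds for the MPC (\ref{eq:mpc}) with any priorities satisfying $\theta_{i+1}\le\varepsilon\theta_i$, $i=1,\dots,n-1$, and also for the sequential scheme. Take any feasible initial state and any leader satisfying {\bf A.3}, and put
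\[
U:=\sup_{k\ge0}|u_0(k)|,\qquad k_*:=\frac{\|z(0)\|}{\tau(v_{\max}-\max I)} .
\]
\begin{itemize}
\item[(i)] The closed loop is defined and satisfies (\ref{eq:con}) for all $k\ge0$, and
\begin{equation}\label{eq:ISS}
\|\xi(k)\|\le c\,\lambda^{(k-k_*)_+}\|\xi(0)\|+c\,U .
\end{equation}
Thus it is input-to-state stable on the feasible set. For a leader of constant speed, $\xi=0$ is asymptotically stable and attracts every feasible state.
\item[(ii)] If $U\le\delta$, then no constraint is active in the optimal plans at the times $k\ge k_*+m$, and $\xi_2,\dots,\xi_n$ converge to zero exponentially.
\end{itemize}
\end{theorem}

\begin{proof}
Feasibility was shown after Lemma~\ref{lem:feas}. The unconstrained optimal inputs are linear in $(\xi,u_0)$ and independent of the priorities. At $(\xi,u_0)=0$, they satisfy all constraints with a margin that is uniform in $v_0\in I$. Hence there are $\eta,\delta_0>0$ such that they satisfy all constraints strictly whenever $\|\xi\|\le\eta$ and $|u_0|\le\delta_0$. In this region, both controllers produce the dynamics (\ref{eq:lin}).

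By Theorem~\ref{thm:linear}, there are $c_0\ge1$ and $\lambda\in(0,1)$ such that the solutions of (\ref{eq:lin}) satisfy
\begin{equation}\label{eq:linest}
\|\xi(k)\|\le c_0\lambda^{k-k_0}\|\xi(k_0)\|+c_0U,\qquad k\ge k_0 .
\end{equation}
Take $m$ from Lemma~\ref{lem:limit} for this $\eta$, and set
\[
\eta_0:=\frac{\eta}{2c_0},\qquad\varepsilon:=\min(\varepsilon_1,1/m),\qquad\delta:=\min(\delta_0,1/m,\eta_0).
\]

If $U\le\delta$, then Proposition~\ref{prop:bound} gives $\|\xi(k)\|\le M$ for $k\ge k_*$, and Lemma~\ref{lem:limit} gives $\|\xi(k)\|\le\eta$ for $k\ge k_*+m$. From then on the closed loop is (\ref{eq:lin}), in which $u_0$ does not act on $\xi_2,\dots,\xi_n$. This proves (ii). For (\ref{eq:ISS}) we distinguish three cases.

\emph{Case 1: $U>\delta$.} Proposition~\ref{prop:bound} gives $\|\xi(k)\|\le(M/\delta)U+\lambda^{(k-k_*)_+}\|\xi(0)\|$.

\emph{Case 2: $U\le\delta$ and $\|\xi(0)\|\le\eta_0$.} By (\ref{eq:linest}), the solution of (\ref{eq:lin}) starting at $\xi(0)$ stays in the ball $\|\xi\|\le\eta$. It is therefore the closed loop trajectory, and (\ref{eq:linest}) with $k_0=0$ gives the bound.

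\emph{Case 3: $U\le\delta$ and $\|\xi(0)\|>\eta_0$.} Proposition~\ref{prop:bound} gives $\|\xi(k)\|\le(1+M/\eta_0)\|\xi(0)\|$ for all $k$. Moreover, (\ref{eq:linest}) applies from $k_0:=\lceil k_*\rceil+m$ onward. Since $k_0\le k_*+m+1$, (\ref{eq:ISS}) holds with the constant $c_0(1+M/\eta_0)\lambda^{-m-1}$.

Taking the largest of the constants completes the proof.
\end{proof}

For $n=1$, the condition on the priorities is empty. It is also unnecessary for a platoon that starts in formation, if the desired spacing is safe at all speeds.

\begin{corollary}
In the setting of Theorem~\ref{thm:global}, suppose that $n=1$, or that $h(v_{\max})\le\Delta$ and $\xi_2(0)=\dots=\xi_n(0)=0$. Then the trajectory of (\ref{eq:mpc}) satisfies (\ref{eq:ISS}) and statement (ii) for all positive priorities.
\end{corollary}

\begin{proof}
In the sequential scheme, vehicle $1$ minimizes $J_1$, and each later vehicle copies its profile, which is feasible and has zero cost. This plan solves (\ref{eq:mpc}) for all priorities and preserves $\xi_2=\dots=\xi_n=0$. Hence the two controllers generate the same trajectory.
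\end{proof}

\begin{remark}
Assumption {\bf A.2} is necessary in Theorem~\ref{thm:global}. If it fails for vehicle $i$, then $\kappa_1=0$ in (\ref{eq:plane}), and every sufficiently small pure spacing error of that vehicle is an equilibrium behind a cruising leader. The delay $k_*$ reflects the speed limit: if $z(0)\ge0$ and $v_0\equiv\max I$, then any controller obeying (\ref{eq:con}) has $\|z(k)\|\ge\|z(0)\|-k\tau(v_{\max}-\max I)$.
\end{remark}

\section{A Numerical Example with Equal Priorities}\label{sect:example}

We use the physical parameters of \cite[Section 6]{SKD}, in SI units:
\[
\tau=r=1,\quad L=5,\quad\Delta=50,\quad a_{\min}=-8,\quad a_{\max}=1.35,\quad v_{\min}=10,\quad v_{\max}=27.78 .
\]
The leader travels at the constant speed $26.9$. This is a cruising speed, since $h(26.9)=49.750625$. All decimals in this section are exact.

\begin{proposition}\label{prop:example}
Let $n=2$, $p=4$ and $\theta_1=\theta_2=1$. There are strictly positive weights for which the feasible state $z=(100,\,-0.224375)$, $z_1'=z_2'=0$ is an equilibrium of the closed loop of (\ref{eq:mpc}), although $A_{\rm c}$ is Schur stable.
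\end{proposition}

\begin{proof}
Consider the following plan at this state, with $k=0$.
\[
\begin{array}{c|rrrr}
s&1&2&3&4\\\hline
v_1(s)&26.9&26.85&27.67375&27.68375\\
v_2(s)&26.9&26.9&27&27.02\\\hline
z_1(s)&100&100.025&99.663125&98.884375\\
z_1'(s)&0&0.05&-0.77375&-0.78375\\
w_1(s-1)&0&0.05&-0.82375&-0.01\\\hline
z_2(s)&-0.224375&-0.249375&0.0625&0.73125\\
z_2'(s)&0&-0.05&0.67375&0.66375\\
w_2(s-1)&0&-0.05&0.72375&-0.01\\\hline
h(v_2(s))-\Delta&-0.249375&-0.249375&0.0625&0.125025
\end{array}
\]
The plan is feasible. Its only active constraints are the safety constraints of vehicle $2$ at $s=2,3$. Let $N:=(0,300,200,0)$, and give the safety constraint of vehicle $2$ at stage $s$ the multiplier $\mu^s:=N^s/h'(v_2(s))$. Thus $\mu=(0,\,300/3.1125,\,64,\,0)$, and the second entry is less than $100$. Put
\[
F_1^s:=\alpha_1^sz_1(s),\quad F_2^s:=\alpha_2^sz_2(s)-\mu^s,\quad G_i^s:=\beta_i^sz_i'(s),\quad M_i^s:=\zeta_i^sw_i(s-1).
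\]
Since $v_2=26.9-z_1'-z_2'$, the Lagrangian is stationary with respect to $w_i(t-1)$ if and only if
\begin{equation}\label{eq:KKT}
M_i^t+\sum_{s=t}^4\Big[\big(s-t+\tfrac12\big)F_i^s+G_i^s-N^s\Big]=0,\qquad i=1,2,\quad t=1,\dots,4 .
\end{equation}
Substitution shows that these eight equations hold for
\[
\begin{array}{lll}
F_1=(4,\,2,\,2,\,140),&G_1=(0,\,2,\,-1,\,-1),&M_1=(0,\,146,\,-9,\,-69),\\[2pt]
F_2=(-614,\,-100,\,380,\,2),&G_2=(0,\,-2,\,1,\,1),&M_2=(0,\,-25,\,5,\,-2).
\end{array}
\]
These values are produced by the weights $\alpha_1^s:=F_1^s/z_1(s)$, $\alpha_2^s:=(F_2^s+\mu^s)/z_2(s)$, $\beta_i^1=\zeta_i^1:=1$, and
\[
\beta_i^s:=G_i^s/z_i'(s),\qquad\zeta_i^s:=M_i^s/w_i(s-1),\qquad s=2,3,4 .
\]
All of them are positive by the signs in the table. The problem is convex, so (\ref{eq:KKT}) and complementary slackness show that the plan is its unique solution. The first inputs are zero, and hence the state is an equilibrium. Schur stability follows from Theorem~\ref{thm:linear}.
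\end{proof}

In this example, vehicle $1$ always plans to accelerate two steps later and therefore never does. By Theorem~\ref{thm:global}, a sufficiently small $\theta_2$ makes the desired formation globally attractive without changing $A_{\rm c}$.

\section{Conclusion}\label{sect:concl}

For diagonal weights satisfying {\bf A.1}, the single condition {\bf A.2} characterizes Schur stability of the platoon centered MPC at every horizon. For leaders satisfying {\bf A.3}, it also gives input-to-state stability on the whole feasible set, with either rapidly decreasing priorities or sequential optimization. With equal priorities, Schur stability does not imply global stability. Our analysis assumes that the optimization problems are solved exactly. The ratio $\varepsilon$ comes from a compactness argument and may depend on $n$ and $p$. An explicit estimate of it is left open, and would be useful because widely separated priorities can make (\ref{eq:mpc}) ill conditioned.

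\end{document}
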